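# A Characterization of Order Fairness for the Floodsub Protocol on Static FIFO Overlays

Claude

*Autonomous unpublished manuscript*

## Abstract

Floodsub is known to refine a specification in which messages are broadcast one at a time. That proof stores messages in sets, so it does not relate the order of the broadcasts to the orders that peers observe. We ask when the two can be made to agree, for one topic on a static, connected overlay with reliable FIFO links.

We first characterize the tuples of receive orders that Floodsub can produce on a given overlay. We then assign stake to the peers, and call a refinement γ-fair if it broadcasts $a$ before $b$ whenever more than a fraction γ of the stake received $a$ first. Our main result is that a class of overlays admits γ-fair refinements, for one fixed $\gamma<1$ and all stake distributions, if and only if its cycles have bounded length. If the longest cycle has length $c$, the least such γ lies between $1-1/c$ and $1-2^{1-c}$, whatever the number of peers. The lower bound is exact when every block is an edge or is Hamiltonian, complete bipartite or trivially perfect. For simple majority we give an exact criterion for every overlay and every stake distribution.

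## 1 Introduction

In a peer-to-peer publish/subscribe system, messages reach subscribers through an overlay network. Floodsub is the simplest protocol of this kind. A peer that sees a message for the first time passes it to its neighbors, omitting the sender and the originator.

Kumar and Manolios [1] modeled Floodsub as a transition system, Floodnet, and proved in ACL2s that it refines Broadcastnet, where a message reaches its recipients in one step. A run of Broadcastnet puts the messages in a single order, whereas each Floodsub peer sees them in its own order. Floodnet sets this difference aside by representing `pending` and `seen` as sets instead of queues.

What happens if the queues are put back? Can the broadcast order be chosen to agree with the order that most peers saw? The question matters when messages are bids or transactions, where this requirement is called *receive-order fairness* [2].

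For arbitrary receive orders, Condorcet's paradox gives a negative answer. With $n$ peers there can be a cycle of messages in which each precedes the next at $n-1$ peers. But flooding does not produce arbitrary orders, because a peer can only merge its own messages with its neighbors' streams. The answer therefore depends on the overlay.

We make the following contributions, all for one topic on a static, connected overlay with reliable FIFO links.

1. We characterize the receive orders that Floodsub can produce, and test for them in time $O(k|E|)$ for $k$ messages and $|E|$ edges.
2. We show that a refinement respecting simple majorities exists exactly when deleting some peer leaves no component with more than half of the stake.
3. We show that a fixed supermajority can be respected on a class of overlays, for all stake distributions, exactly when the class has bounded circumference.
4. We determine the exact supermajority for several families. For example, if $t$ relays touch every edge, then $1-1/(2t)$ suffices for any number of peers, and this is best possible.

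The proofs are not mechanized. For general overlays our upper and lower bounds on the supermajority do not coincide.

**Paper Outline.** Section 2 defines the models. Section 3 defines fair refinement and states the theorems, and Section 4 proves them. Section 5 compares them with earlier work. Section 6 lists what remains open.

## 2 Model Descriptions

An *overlay* is a finite connected graph $G=(V,E)$ with $n\ge2$ peers, all subscribed to one topic. A set of peers is *connected* if it is nonempty and induces a connected subgraph. Each message $m$ has one originating peer $\mathrm{or}(m)$, and each peer has infinitely many messages available.

### 2.1 Ordernet

Ordernet is the specification. Its state is a list of distinct messages, the common log of all peers, and is initially empty. A transition appends zero or more new messages. It thus stands for a skip or for a finite sequence of instantaneous broadcasts, as in skipping refinement [3].

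### 2.2 Queuenet

Queuenet is the implementation. Its state has a *log* $L_p$ for each peer $p$, and a queue $Q_{pq}$ for each ordered pair of neighbors. All are initially empty. Besides skipping, it has two transitions, which share the helper `accept`.

```
produce(m)       guard: m is in no log
                 accept(or(m), m, none)

receive(p,q)     guard: Q[p,q] is not empty
                 remove the head m of Q[p,q]
                 if m is not in L[q], then accept(q, m, p)

accept(q,m,p)    append m to L[q]
                 append m to Q[q,x] for every neighbor x of q
                   other than p and or(m)
```

We consider only reachable states. They satisfy the following invariant.

> **(I)** $Q_{pq}$ is a subsequence of $L_p$, and every message of $L_p$ is in $Q_{pq}$ or in $L_q$.

Indeed, when $p$ logs a message it enqueues it for $q$, unless $q$ is the sender or originator and so already has it. A message that leaves $Q_{pq}$ is in $L_q$ afterwards.

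A message is *delivered* if it is in every log. A state is *quiescent* if all queues are empty. By (I), every produced message is delivered in a quiescent state. A message enters each queue at most once, so any state can be *drained* to a quiescent one by `receive` steps.

Turning Floodnet's two sets into queues gives the special case in which all outgoing links of a peer deliver a message together. Our positive results cover those runs too. Our negative results use the independence of the links.

## 3 Correctness and the Refinement Theorems

### 3.1 Receive orders

A *profile* consists of a finite set $M$ of messages and a linear order $<_p$ on $M$ for each peer $p$. It is *realizable* if these orders are the logs of a quiescent state. For $m\in A\subseteq M$, define the *past* of $m$ at $p$ and the *cell* of $m$ in $A$ by

$$P_p(m)=\{x\in M: x<_p m\},\qquad C_A(m)=\{p\in V: m \text{ is the first member of } A \text{ under } <_p\}.$$

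A path is *$m$-monotone* if $P_p(m)\subseteq P_q(m)$ whenever it steps from $p$ to $q$.

**Theorem 1.** *For a profile on an overlay $G$, the following are equivalent.*

- (a) *The profile is realizable.*
- (b) *For every message $m$ and peer $q$, there is an $m$-monotone path from $\mathrm{or}(m)$ to $q$.*
- (c) *Every nonempty cell $C_A(m)$ is connected and contains $\mathrm{or}(m)$.*

*These conditions can be tested in time $O(|M|\,|E|)$.*

On a complete graph, (b) says just that the logs respect causal order. On other graphs it can say more. By (c), a realizable profile remains realizable when restricted to a subset of its messages.

### 3.2 Fair refinement

A *stake distribution* is a function $w:V\to\mathbb R_{\ge0}$ with $w(V)=1$. A *quota* is a number $\gamma\in[1/2,1)$. For a delivered message $b$, write

$$a\Rightarrow b \quad\text{if}\quad w(\{p: a\text{ precedes } b \text{ in } L_p\})>\gamma .$$

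Once $b$ is delivered, its set of $\Rightarrow$-predecessors never changes.

A *γ-fair refinement map* for $(G,w)$ is a function $r$ from Queuenet states to Ordernet states with three properties.

- **(R1)** If $s$ steps to $u$, then $r(s)$ steps to $r(u)$. That is, $r(s)$ is a prefix of $r(u)$.
- **(R2)** $r(s)$ contains only delivered messages, and contains all of them if $s$ is quiescent.
- **(R3)** If $b$ is in $r(s)$ and $a\Rightarrow b$, then $a$ precedes $b$ in $r(s)$.

The first two properties follow the commitment approach of [1]. The third is fairness. As in [1], the map is a function of the global state, and we do not require the peers to compute it.

A *paradox* is a cycle $m_1\Rightarrow\dots\Rightarrow m_k\Rightarrow m_1$ of distinct messages. For example, let peers 1, 2, 3 of a triangle produce $m_1,m_2,m_3$. Perform `receive(2,1)`, `receive(3,2)`, `receive(1,3)`, and repeat these three steps. The logs become $m_1m_2m_3$, $m_2m_3m_1$ and $m_3m_1m_2$. With equal stakes this is a paradox for every $\gamma<2/3$.

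**Theorem 2.** *A γ-fair refinement map for $(G,w)$ exists if and only if no realizable profile has a paradox. In that case the map can be chosen with the following property. In any timed run where every message is delivered within time $\Delta$ of its production, every message enters the abstract list within time $3\Delta$ of its production.*

For simple majority, a fair refinement exists only when a single peer already dictates every majority.

**Theorem 3.** *A $\frac12$-fair refinement map for $(G,w)$ exists if and only if there is a peer $z$ such that every component of $G-z$ has stake at most $\frac12$. In that case $a\Rightarrow b$ implies $a<_z b$ in every realizable profile.*

In particular, no 2-connected overlay with equal stakes has such a map.

### 3.3 The fairness threshold

Let $\gamma^*(G)$ be the least quota γ such that a γ-fair refinement map exists for every stake distribution. By Theorem 2, every larger quota then works too. The minimum is attained because a paradox survives a small increase of the quota.

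The *circumference* $c(G)$ is the length of a longest cycle, with $c(G)=2$ for a tree. A *block* is a bridge or a maximal 2-connected subgraph.

The *closure* $\overline T$ of a rooted tree $T$ joins each vertex to all its proper ancestors. Such closures are the connected *trivially perfect* graphs. An *elimination tree* of a connected graph $K$ is a rooted tree $T$ on $V(K)$ with $K\subseteq\overline T$. Put

$$h(G)=\max_{K\text{ a block of }G}\ \ \min_{T\text{ an elimination tree of }K}\ c(\overline T).$$

**Theorem 4.** *For every overlay $G$ with $n$ peers and circumference $c$,*

$$1-\frac1c\ \le\ \gamma^*(G)\ \le\ 1-\frac1{h(G)}\ \le\ 1-\frac1{2^{c-1}},
\qquad\text{and}\qquad \gamma^*(G)\le 1-\frac{2}{n+c}.$$

Our main result follows immediately.

**Corollary 5.** *A class of overlays admits γ-fair refinement maps, for one fixed $\gamma<1$ and all stake distributions, if and only if its circumference is bounded.*

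**Corollary 6.** *If every block of $G$ is an edge or is Hamiltonian, complete bipartite or trivially perfect, then $\gamma^*(G)=1-1/c(G)$. For any overlay with a vertex cover of size $t$, we have $\gamma^*(G)\le 1-1/(2t)$, with equality for $K_{t,N}$ when $N\ge t$.*

For unrestricted profiles the threshold is $1-1/n$. The next corollary says exactly when flooding improves on it.

**Corollary 7.** *For $n\ge3$, we have $\gamma^*(G)<1-1/n$ if and only if $G$ is not Hamiltonian. Given $G$ and rational $w$ and γ, deciding whether a γ-fair refinement map exists is coNP-complete, even for equal stakes.*

The upper bounds need cells of more than two messages. Consider $K_{2,N}$ with $N\ge5$. Give the $N$ peers of degree two equal stakes and the $N$ cyclic shifts of $m_1,\dots,m_N$, each peer originating its first message. Give the two hubs no stake and mutually opposite orders. This profile respects causal order, and it satisfies (c) whenever $|A|=2$. Yet it has a paradox for $\gamma=3/4$, so by Corollary 6 it is not realizable.

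## 4 Proof Organization

The proof has four stages. We characterize the logs, reduce refinement to the absence of paradoxes, build paradoxes from cycles of the overlay, and finally rule paradoxes out when all cycles are short.

### 4.1 Realizable profiles

**Proof of Theorem 1.**

*(a) implies (b).* Suppose $q$ logs $m$ on taking it from $Q_{pq}$. Since $m$ is then the head of the queue, (I) shows that every message preceding $m$ in $L_p$ is already in $L_q$. Thus $P_p(m)\subseteq P_q(m)$. Following these first receipts backwards in time leads to $\mathrm{or}(m)$.

*(b) implies (c).* A peer $q$ lies in $C_A(m)$ exactly when $P_q(m)\cap A=\emptyset$. If this holds for $q$, it holds along every $m$-monotone path from $\mathrm{or}(m)$ to $q$.

*(c) implies (b).* We use induction on $|P_q(m)|$. For $A=M\setminus P_q(m)$,

$$C_A(m)=\{p:P_p(m)\subseteq P_q(m)\}.$$

This cell contains $q$, so it contains a path from $q$ to $\mathrm{or}(m)$. Follow the path to the first peer $p$ that is the originator or has $P_p(m)\subsetneq P_q(m)$. There is an $m$-monotone path to $p$, trivially or by induction. The peers passed before $p$ have the same past as $q$. So this path extends to an $m$-monotone walk to $q$, which contains the required path.

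*(b) implies (a).* Let $d(q,m)$ be the length of a shortest $m$-monotone path from $\mathrm{or}(m)$ to $q$. Process the pairs $(q,m)$ in nondecreasing lexicographic order of

$$\bigl(|P_q(m)|,\ d(q,m)\bigr).$$

We build a run in which processing $(q,m)$ appends $m$ to $L_q$ and makes no other change to the logs. When $(q,m)$ comes up, $L_q$ therefore lists $P_q(m)$ in the order $<_q$.

If $q=\mathrm{or}(m)$, then (b) shows that all other pairs involving $m$ come later. So we may perform `produce(m)`.

Otherwise, let $p$ precede $q$ on a shortest $m$-monotone path. The pair $(p,m)$ has been processed, so $m$ is in $Q_{pq}$ by (I). The entries ahead of it lie in $P_p(m)\subseteq P_q(m)$, so $q$ already has them. We perform `receive(p,q)` until $m$ is taken.

After the last pair all logs are complete, and draining does not change them.

*Running time.* We have $P_p(m)\subseteq P_q(m)$ exactly when the position of $m$ in $<_q$ exceeds the positions of all members of $P_p(m)$. One scan of $<_p$ with a running maximum decides this for all $m$. Do this for each ordered pair of neighbors, and then test (b) by one graph search per message. ∎

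### 4.2 The refinement map

**Proof of Theorem 2.** If $r$ is fair and $s$ is quiescent, then $r(s)$ lists all produced messages in an order extending $\Rightarrow$. So there is no paradox.

Conversely, suppose that no realizable profile has a paradox. Fix a peer $p_0$ and a linear order on all messages for breaking ties. To compute $r(s)$, start with the empty list and repeat the following round.

```
if every message of L[p0] is listed, stop
x := the first unlisted message of L[p0]
while x is delivered and has an unlisted =>-predecessor:
    x := the least such predecessor
if x is not delivered, stop
append x to the list
```

The inner loop terminates. A repeated value of $x$ would give a paradox among delivered messages, and this paradox would survive draining. Properties (R2) and (R3) hold by construction.

For (R1), a round that appends a message in state $s$ visits only delivered messages. Their predecessors are the same in a successor state $u$, and $L_{p_0}$ only grows. By induction, all such rounds run identically in $u$.

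For the time bound, let $m$ be produced at time $t$, and suppose that it is unlisted at time $t+3\Delta$. The last round then starts at a message $x_0$ that is no later than $m$ in $L_{p_0}$. So $x_0$ was produced by time $t+\Delta$ and delivered by time $t+2\Delta$. The round stops at an undelivered message $x_j$, where

$$x_j\Rightarrow\dots\Rightarrow x_0.$$

Being undelivered, $x_j$ was produced after time $t+2\Delta$. After draining, every log has $x_0$ before $x_j$. Hence $x_0\Rightarrow x_j$, which closes a paradox. ∎

### 4.3 Paradoxes from cycles

A *ring* is a partition of $V$ into connected sets $R_1,\dots,R_k$, with $k\ge3$, such that an edge joins $R_i$ to $R_{i+1}$ for every $i$ modulo $k$.

**Lemma 8.** *If every part of some ring has stake less than $1-\gamma$, then some realizable profile has a paradox.*

*Proof.* Let $m_i$ originate in $R_i$, and give the peers of $R_i$ the order $m_i,m_{i+1},\dots,m_{i-1}$. Each cell $C_A(m_j)$ is a union of cyclically consecutive parts ending with $R_j$. So the profile is realizable by Theorem 1. Only the peers of $R_i$ place $m_i$ before $m_{i-1}$. Hence $m_{i-1}\Rightarrow m_i$ for all $i$. ∎

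If $c\ge3$, extend the vertices of a longest cycle to a ring with $c$ parts, by repeatedly adding an unassigned peer to an adjacent part. Give each part stake $1/c$. Lemma 8 and Theorem 2 yield $\gamma^*(G)\ge1-1/c$, the lower bound of Theorem 4. For $c=2$ that bound is trivial.

The next lemma lets us work inside one block. For a block $K$ and $z\in K$, let $W_z$ be the component containing $z$ after the edges of $K$ are deleted. The sets $W_z$ partition $V$, and the only edges between them are those of $K$. Moreover, $V\setminus W_z$ is the component of $G-z$ containing $K-z$.

**Lemma 9.** *Choose a component $H(z)$ of $G-z$ for every peer $z$. Then there is a block $K$ such that $H(z)=V\setminus W_z$ for all $z\in K$.*

*Proof.* In the tree of blocks and cut vertices, direct the edge between $z$ and $K$ toward $K$ if $K-z\subseteq H(z)$, and toward $z$ otherwise. An oriented tree has a sink. Every cut vertex has an outgoing edge, so the sink is a block. The claim holds for its cut vertices by the orientation. It holds for its other vertices because $G-z$ is then connected. ∎

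**Lemma 10.** *Let $K$ be 2-connected, with nonnegative vertex weights that sum to 1 and are each less than $\frac12$. Then $K$ has a ring whose parts each weigh less than $\frac12$.*

*Proof.* Choose $A$ maximal under inclusion such that $A$ and $B=V(K)\setminus A$ are connected and $w(A)<\frac12$. Any single vertex qualifies, so $A$ exists. Since $w(B)>\frac12$, we have $|B|\ge2$.

Call $u\in B$ *movable* if it has a neighbor in $A$ and $B-u$ is connected. There are two distinct movable vertices $u,u'$:

- If $B$ has no cut vertex, then at least two of its vertices have neighbors in $A$, because $K$ is 2-connected.
- Otherwise $B$ has two end blocks. Each contains a vertex other than its cut vertex with a neighbor in $A$, or that cut vertex would separate $K$.

By maximality, $w(A)+w(u)\ge\frac12$, and likewise for $u'$. If one inequality is strict, say that for $u$, then $A,\{u\},B-u$ is the required ring.

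Otherwise $w(u)=w(u')=\delta$, where $\delta=\frac12-w(A)$ and $0<\delta<\frac12$. The set $B-u-u'$ has weight $\frac12-\delta>0$. Let $X$ be one of its components with positive weight. Each of its components is adjacent to both $u$ and $u'$, since $B-u'$ and $B-u$ are connected. Therefore

$$A,\qquad B\setminus(X\cup\{u'\}),\qquad X,\qquad \{u'\}$$

is a ring. Its weights are $\frac12-\delta$, $\frac12-w(X)$, $w(X)$ and $\delta$, all less than $\frac12$. ∎

**Proof of Theorem 3.** Suppose that $z$ is as stated and that $a\Rightarrow b$ in a realizable profile. The cell $C_{\{a,b\}}(a)$ is connected and has stake greater than $\frac12$, so it contains $z$. Thus $a<_z b$, and there is no paradox.

Suppose instead that, for every $z$, some component $H(z)$ of $G-z$ has stake greater than $\frac12$. Lemma 9 gives a block $K$ with $w(W_z)<\frac12$ for all $z\in K$. These stakes sum to 1, so $K$ has at least three vertices and is 2-connected. Apply Lemma 10 with the weights $w(W_z)$, and replace each $z$ by $W_z$. Lemma 8 turns the resulting ring into a paradox. In both cases Theorem 2 completes the proof. ∎

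### 4.4 Excluding paradoxes

Fix a realizable profile with a paradox, and restrict it to the messages of that paradox. Let $\pi(m)$ be the predecessor of $m$ on the paradox. The *dissenters* at $m$ are

$$D(m)=\{p: m<_p\pi(m)\},\qquad\text{so that}\qquad w(D(m))<1-\gamma. \tag{1}$$

We will show that $h(G)$ of these sets suffice to cover all peers, however long the paradox is.

Let $\mathrm{top}(p)$ be the first message of peer $p$. Define the *target* of $p$ to be the peer

$$\sigma(p)=\mathrm{or}\bigl(\pi(\mathrm{top}(p))\bigr).$$

Call a nonempty set $S\subseteq V$ *blocking* if $\sigma(p)\notin X$ whenever $X$ is a component of $G-S$ and $p\in S$ has a neighbor in $X$.

**Lemma 11.** *If $S$ is blocking, then the sets $D(\mathrm{top}(p))$, for $p\in S$, cover $V$.*

*Proof.* Each $p\in S$ lies in $D(\mathrm{top}(p))$. So let $v$ lie in a component $X$ of $G-S$. Put $J=\{\mathrm{top}(p):p\in S\}$, and let $x$ be the first member of $J$ at $v$.

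The cell $C_J(x)$ is connected, contains $v$ and meets $S$. Walk inside it from $v$ to the first peer $p\in S$. This peer has a neighbor in $X$. Its first member of $J$ is $\mathrm{top}(p)$, so $x=\mathrm{top}(p)$.

Suppose that $v\notin D(x)$. Then $y=\pi(x)$ precedes $x$ at $v$, so $y\notin J$ and $v\in C_{J\cup\{y\}}(y)$. This cell avoids $S$, because every peer of $S$ has its first message in $J$. It is connected, so it lies in $X$. It also contains $\mathrm{or}(y)=\sigma(p)$. This contradicts the assumption that $S$ is blocking. ∎

**Lemma 12.** *There is a blocking set with at most $h(G)$ peers.*

*Proof.* If $\sigma(z)=z$ for some $z$, then $\{z\}$ is blocking. Otherwise, apply Lemma 9 with $H(z)$ the component containing $\sigma(z)$. We obtain a block $K$ with $\sigma(z)\notin W_z$ for every $z\in K$. For $z\in K$, define $\sigma'(z)\in K-z$ by $\sigma(z)\in W_{\sigma'(z)}$.

Choose an elimination tree $T$ of $K$ with $c(\overline T)\le h(G)$. Let $T_u$ be its subtree rooted at $u$. Let $\nu(u)$ count the proper ancestors $p$ of $u$ with $\sigma'(p)\in T_u$. The subtrees of the children of $u$ are disjoint subsets of $T_u$, and $u$ is their only additional ancestor. Hence

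$$\sum_{u'\text{ a child of }u}\nu(u')\ \le\ \nu(u)+1. \tag{2}$$

Define $S$ from the root downwards. The root belongs to $S$. Any other vertex $u$ belongs to $S$ exactly when its parent does and $\nu(u)\ge1$.

*The set $S$ is blocking.* Let $X$ be a component of $G-S$. If $X$ misses $K$, then $X\subseteq W_z$ for some $z$. Its only neighbor in $S$ is $z$, and $\sigma(z)\notin W_z$.

Otherwise $X\cap K$ is connected, and $X$ is the union of the sets $W_y$ with $y\in X\cap K$. Now $K-S$ is partitioned by the subtrees $T_u$ whose root $u$ is outside $S$ and has its parent in $S$. No edge of $K$ joins two of these subtrees. So $X\cap K$ lies in one of them, say $T_u$, and $\nu(u)=0$. A peer $p\in S$ with a neighbor in $X$ must be a proper ancestor of $u$. Hence $\sigma'(p)\notin T_u$, and $\sigma(p)\notin X$.

*The set $S$ is small.* We claim that, for every nonroot $u\in S$, the set $S\cap T_u$ can be partitioned into at most $\nu(u)$ paths of $\overline T$.

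By induction from the leaves and (2), the set $(S\cap T_u)-u$ is partitioned into $j\le\nu(u)+1$ paths. In $\overline T$, the vertex $u$ is adjacent to all their vertices. If $j\ge2$, join two of the paths through $u$, leaving $j-1\le\nu(u)$ paths. If $j\le1$, adding $u$ gives a single path, and $\nu(u)\ge1$. This proves the claim.

The root has exactly one child $u$ in $S$, and $\nu(u)=1$. So $S$ consists of the root and one path, all of whose vertices are adjacent to the root in $\overline T$. Either $|S|=2$, or $S$ is the vertex set of a cycle of $\overline T$. In both cases $|S|\le c(\overline T)\le h(G)$. ∎

The last inequality of Theorem 4 comes from a different count.

**Lemma 13.** *A realizable profile with a paradox has one with at most $n$ messages. For such a paradox, some $D(m)$ has stake at least $2/(n+c)$.*

*Proof.* Restrict to a paradox as above, and let $F=\{\mathrm{top}(p):p\in V\}$. For $x\in F$, put $y=\pi(x)$ and $x'=\mathrm{top}(\mathrm{or}(y))$. By Theorem 1(b), either $x'=y$ or $x'$ precedes $y$ at every peer. Therefore $x'\Rightarrow x$. Every member of $F$ thus has a predecessor in $F$, so $F$ contains a paradox, of some length $k\le n$.

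Now restrict to any paradox of length $k\le n$, and define $\pi$ and $D$ for it. Every peer dissents at its first message. Let $Z$ be the set of messages $m$ such that some peer $p_m$ dissents at $m$ alone. The order of $p_m$ starts at $m$ and follows the paradox once around.

We claim that $|Z|\le c$, and may assume $|Z|\ge3$. For $m\in Z$, let $m^+$ be the next member of $Z$ along the paradox. The connected cell $C_{Z\setminus\{m\}}(m^+)$ contains $p_m$ and $p_{m^+}$, and it lies in $C_Z(m)\cup C_Z(m^+)$. So an edge joins these two cells. The cells $C_Z(m)$ therefore form a ring. Passing through each part gives a cycle with at least $|Z|$ vertices, which proves the claim.

Each peer dissents at least twice or dissents at a member of $Z$. Consequently

$$2\ \le\ \sum_m w(D(m))+\sum_{m\in Z}w(D(m)).$$

The right side has $k+|Z|\le n+c$ terms, so one of them is at least $2/(n+c)$. ∎

**Proof of Theorem 4.** The lower bound was proved after Lemma 8. Suppose there is a paradox at quota γ. Lemmas 11 and 12, together with (1), give $1<h(G)(1-\gamma)$. Lemma 13 and (1) give $2/(n+c)<1-\gamma$. By Theorem 2,

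$$\gamma^*(G)\le1-\frac1{h(G)}\qquad\text{and}\qquad \gamma^*(G)\le1-\frac2{n+c}.$$

It remains to show that $h(G)\le2^{c-1}$. A bridge contributes 2 to $h(G)$. For the other blocks we use the following theorem of Briański et al. [4, Theorem 2]: *a 2-connected graph $K$ has an elimination tree with at most $c(K)$ levels.*

A path in the closure of a tree with $d$ levels has at most $2^d-1$ vertices. This follows by induction, since deleting the root leaves at most two subpaths, each within the subtree of one child. A cycle in the closure has a vertex that is an ancestor of all its other vertices. Deleting that vertex leaves a path in a subtree with at most $d-1$ levels. So the cycle has at most $2^{d-1}$ vertices, and we may take $d\le c$. ∎

**Proof of Corollary 6.** For the first statement, it suffices to give each block $K$ an elimination tree with $c(\overline T)=c(K)$. If $K$ is an edge or is Hamiltonian, take a path rooted at one end. If $K$ is trivially perfect, take a tree whose closure is $K$.

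If $K$ has a vertex cover of size $t$, arrange the cover as a path rooted at one end, and attach all other vertices as leaves at the far end. These leaves are independent in $\overline T$, so a cycle contains no more leaves than cover vertices. Hence $c(\overline T)\le2t$. Since $c(K_{t,N})=2t$ for $N\ge t$, this handles complete bipartite blocks. Applied to every block, it also proves the second statement. ∎

**Proof of Corollary 7.** If $c=n$, the bounds $1-1/c$ and $1-2/(n+c)$ both equal $1-1/n$. If $c<n$, the upper bound is smaller than $1-1/n$.

By Theorem 2 and Lemma 13, the absence of a fair map is certified by a realizable profile with a paradox on at most $n$ messages. Theorem 1 checks such a certificate in polynomial time. So the problem is in coNP.

For hardness, take $n\ge4$, equal stakes and $\gamma=1-2/n$. If $G$ is Hamiltonian, Lemma 8 gives a paradox. Conversely, (1) shows that each dissenter set of a paradox has at most one peer. Lemma 13 then gives $1/n\ge2/(n+c)$, so $c=n$. Thus a fair map exists exactly when $G$ is not Hamiltonian, and Hamiltonicity is NP-complete [5]. ∎

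## 5 Related Work

Our question and our use of commitment maps come from Kumar and Manolios [1]. Their theorem covers joins, leaves and subscription changes, and it is mechanized. Our setting is static, but it retains the orders that their models omit.

Flooding over FIFO links is known to give causal order on a static overlay, by work of Friedman and Manor [6]. Nédelec, Molli and Mostéfaoui [7] extended the approach to dynamic overlays. Their FIFO argument is the one behind the implication from (a) to (b) in Theorem 1. That theorem adds a description of the possible logs that is both necessary and sufficient on each overlay. Condition (c) is a graph analogue of the connectedness axiom for Klein's abstract Voronoi diagrams [8].

Kelkar et al. [2] introduced receive-order fairness, used Condorcet cycles to show that it is unattainable in general, and weakened it to fairness between batches. Themis [9] and recent work such as [10] develop fair ordering protocols in the presence of these cycles. Vafadar and Khabbazian [11] show how a client can create cycles deliberately, and they evaluate rebroadcasting as a defense by simulation. Those works address Byzantine participants, which we do not model. We instead determine on which classes of overlays correct FIFO flooding excludes the cycles.

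The acyclicity of supermajority rules on unrestricted profiles is classical [12, 13]. The closest positive results concern simple majority, for intermediate and single-crossing preferences on trees and median graphs [14, 15, 16]. On a tree, condition (c) implies single-crossingness, and the positive half of Theorem 3 is then the known representative voter theorem. Theorem 3 gives an exact criterion on every graph, and Theorem 4 treats supermajorities. The example at the end of Section 3 shows that connectedness for pairs of messages alone does not give our upper bounds.

## 6 Conclusions and Future Work

We characterized the logs that Floodsub produces on a static FIFO overlay. We used the characterization to show that a fixed supermajority can be respected on a class of overlays, for all stake distributions, exactly when the class has bounded circumference. Redundancy is compatible with such fairness: $K_{t,N}$ is $t$-connected for $N\ge t$, and its threshold does not depend on $N$.

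We have not determined $\gamma^*(G)$ for every overlay. We know no example in which it exceeds $1-1/c(G)$, while our general upper bound on $1/(1-\gamma^*)$ in terms of $c(G)$ alone is exponential. Closing this gap is the main open problem. It would also be useful to mechanize these proofs, and to extend Theorem 1 to several topics that share links.

## References

[1] A. Kumar and P. Manolios. A Formalization of the Correctness of the Floodsub Protocol. ACL2 Workshop, 2025. arXiv:2507.19013.

[2] M. Kelkar, F. Zhang, S. Goldfeder and A. Juels. Order-Fairness for Byzantine Consensus. CRYPTO, 2020.

[3] M. Jain and P. Manolios. Skipping Refinement. CAV, 2015.

[4] M. Briański, G. Joret, K. Majewski, P. Micek, M. T. Seweryn and R. Sharma. Treedepth vs Circumference. *Combinatorica*, 2023. arXiv:2211.11410.

[5] R. M. Karp. Reducibility among Combinatorial Problems. In *Complexity of Computer Computations*, 1972.

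[6] R. Friedman and S. Manor. Causal Ordering in Deterministic Overlay Networks. Technical report, Technion, 2004.

[7] B. Nédelec, P. Molli and A. Mostéfaoui. Breaking the Scalability Barrier of Causal Broadcast for Large and Dynamic Systems. SRDS, 2018.

[8] R. Klein. *Concrete and Abstract Voronoi Diagrams*. LNCS 400, Springer, 1989.

[9] M. Kelkar, S. Deb, S. Long, A. Juels and S. Kannan. Themis: Fast, Strong Order-Fairness in Byzantine Consensus. CCS, 2023.

[10] J. He, W. Qiu, Y. Liu, S. Zhuo and K.-Y. Lam. Breaking Cycles for Scalable Fair Ordering in Blockchain Systems. arXiv:2609.00837, 2026.

[11] M. A. Vafadar and M. Khabbazian. Condorcet Attack Against Fair Transaction Ordering. arXiv:2306.15743, 2023.

[12] J. Greenberg. Consistent Majority Rules over Compact Sets of Alternatives. *Econometrica* 47, 1979.

[13] K. Nakamura. The Vetoers in a Simple Game with Ordinal Preferences. *International Journal of Game Theory* 8, 1979.

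[14] G. Demange. Majority Relation and Median Representative Ordering. *SERIEs* 3, 2012.

[15] A. Clearwater, C. Puppe and A. Slinko. The Single-Crossing Property on a Tree. arXiv:1410.2272, 2014.

[16] C. Puppe and A. Slinko. Condorcet Domains, Median Graphs and the Single-Crossing Property. arXiv:1507.08219, 2015.
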